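# The Price of Correlated Covariates in Additive Quantile Regression: Sharp Dimension Dependence for Log-Concave Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much dependence among $d$ covariates with a log-concave joint density can cost in the estimation of one additive component. Let $v$ be the ordinary linear variance inflation factor of the covariate of interest. Away from the tails of that covariate, nonlinear variance inflation is at most of order $dv$. This order is attained for every $d\ge2$ and $v\ge1$. The proof rests on a geometric inequality of sharp order: translating an isotropic log-concave density by $y$ changes it by at most $160\sqrt d\,|y|$ in $L^1$.

For an additive quantile model with log-concave design on $[0,1]^d$ and smoothness $p\ge2$, the minimax rate for an interior contrast of one component is then $\min\{1,\,n^{-p/(2p+1)}+\sqrt{dv/n}\}$. The lower bound holds for all $d$. The upper bound requires $d\le n^{c_0}$ for a small absolute constant $c_0$, a regular error density, geometric β-mixing and a quantile restriction given the past. Under a further continuity condition, the estimator is oracle efficient when $dv=o(n^{1/(2p+1)})$.

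*Keywords:* Additive models; Concurvity; Log-concave design; Moment map; Oracle efficiency; Variance inflation factor.

## 1 Introduction

Let a response and a covariate vector $X=(X_1,\dots,X_d)^T$, $d\ge2$, be related by

$$Y_i=q_1(X_{i,1})+\dots+q_d(X_{i,d})+\mathcal E_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $\mathcal E_i$ has conditional $\alpha$-quantile zero and $0<\alpha<1$. The intercept is absorbed into the components. We fix an index $u$ and write $W$ for the covariates other than $X_u$. The target is the contrast $\theta=q_u(b)-q_u(a)$, which needs no normalization of the components.

Horowitz and Lee (2005) and Cheng, De Gooijer and Zerom (2009) give estimators that behave asymptotically as if the other components were known. Lee, Mammen and Park (2010) obtain the oracle variance for backfitting. In these results the covariate law is fixed.

Cheng et al. also seek robustness to highly correlated covariates, whose support need not be a product set. Their tool is the weight $f_uf_w/f$ of Kim, Linton and Hengartner (1999), where $f_u$, $f_w$ and $f$ are the densities of $X_u$, $W$ and $X$. This weight does not settle the matter. Its defining identities generally fail on non-product supports. For a normal pair, its conditional second moment is infinite once the squared correlation reaches $1/2$. How much correlation can oracle efficiency withstand?

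In linear regression, the cost of correlation is the variance inflation factor

$$v_u=\Sigma_{uu}(\Sigma^{-1})_{uu},\qquad \Sigma=\operatorname{Cov}(X).$$

Additive models also suffer from nonlinear dependence, called concurvity (Buja, Hastie and Tibshirani, 1989). Existing theory controls it through density bounds or an assumed angle between function spaces; see Wahl (2014) and Gregory, Mammen and Wahl (2016). For Gaussian and pairwise Gaussian covariates, concurvity reduces to linear correlation (Gebelein, 1941; Guo and Zhang, 2019).

We treat all log-concave designs, which include uniform and truncated normal laws on arbitrary convex bodies. In this class the Gaussian principle fails by a factor of exactly order $d$, provided the tails of $X_u$ are excluded. We construct a replacement for the weight $f_uf_w/f$ whose additional variance is $O(dv_u)$, and we show that this order cannot be improved. Under conditions C1–C4 below, and for $d\le n^{c_0}$, this identifies $dv_u\asymp n^{1/(2p+1)}$ as the boundary for the oracle rate in the worst case over designs.

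The analytic step uses moment maps (Klartag, 2014; Cordero-Erausquin and Klartag, 2015; Fathi, 2019). I recall its scheme, a tensor estimate in moment coordinates that ends in a sum of squares, from work of OpenAI (2026) on the logarithmic Brunn–Minkowski conjecture for symmetric bodies. That attribution is from memory. No priority is claimed for this estimate (Lemma 2), and it is proved here in full.

Section 2 contains the geometric results and the weight function. Section 3 gives the estimator and its properties, and Section 4 a least favorable design. Section 5 concludes. Proofs are in two appendices.

## 2 A weight function for log-concave designs

To separate $q_u$ from the other components, one must be able to move $X_u$ while holding $W$ fixed. The first theorem measures how far this is possible.

**Theorem 2.1.** *Let $f$ be a log-concave probability density on $\mathbb R^d$, $d\ge2$, with covariance matrix $\Sigma$. For every $y\in\mathbb R^d$,*

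$$\int|f(x+y)-f(x)|\,dx\le160\sqrt d\;|\Sigma^{-1/2}y|.\tag{2.1}$$

**Remark 1.** Small shifts of the uniform law on a cube along its diagonal attain the order $\sqrt d$. For a convex body $\mathcal K$ and a unit vector $e$, letting $y\to0$ gives

$$\operatorname{vol}_{d-1}(\operatorname{Proj}_{e^\perp}\mathcal K)\le80\sqrt d\,|\Sigma^{-1/2}e|\operatorname{vol}_d(\mathcal K).$$

The usual argument through surface area gives order $d$. As I recall, whether $\sqrt d$ suffices is recorded as a question of Vempala by Giannopoulos, Koldobsky and Zvavitch (2023).

Theorem 2.1 follows from a variance inequality that requires no symmetry. Call a function $V$ *regular* if it is smooth and $c_1I\preceq\nabla^2V\preceq c_2I$ for some $0<c_1\le c_2<\infty$.

**Proposition 2.2.** *Let $V$ be regular on $\mathbb R^d$, $d\ge1$, and let $\nu$ be the probability measure proportional to $e^{-V}$. If $D$ is smooth and both $V+D$ and $V-D$ are convex, then some affine function $A$ satisfies $\int(D-A)^2d\nu\le d$.*

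For $D=V$ this follows from the known bound $\operatorname{Var}_\nu V\le d$; see Fradelizi, Madiman and Wang (2016).

We now state the replacement for $f_uf_w/f$. For $0<\kappa\le1/4$, let $I_\kappa$ be the interval between the $\kappa$- and $(1-\kappa)$-quantiles of $X_u$. The function $g$ below will later be the conditional error density at zero. Norms of $k$ refer to Lebesgue measure, and norms of functions of $X$ refer to the law of $X$.

**Theorem 2.3.** *Let $X$ have a log-concave density, with $\operatorname{Var}X_u=1$. Let $g$ be measurable with $1/L\le g\le L$, and put $\gamma(t)=f_u(t)\,\mathbb E[g(X)\mid X_u=t]$. Let $k$ be bounded and supported in $I_\kappa$, with $\int k=0$. For each $\eta\in(0,1]$ there is a function $\phi$ such that*

$$\mathbb E\big[g(X)\phi(X)\{F(X_u)+G(W)\}\big]=\int k(t)F(t)\,dt\tag{2.2}$$

*whenever $F(X_u)$ and $G(W)$ are integrable, and*

$$\Big\|\phi-\frac k\gamma(X_u)\Big\|_2\le C\Big(\sqrt\eta\,\|k\|_2+\frac{\sqrt{dv_u}}{\eta}\|k\|_1\Big),\qquad
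\|\phi\|_\infty\le C\Big(\|k\|_\infty+\frac{\sqrt{dv_u}}{\eta}\|k\|_1\Big).\tag{2.3}$$

*The constant $C$ depends only on $\kappa$ and $L$.*

**Corollary 2.4.** *If $X$ has a log-concave density, then all square integrable $F(X_u)$ and $G(W)$ satisfy*

$$\operatorname{Var}\{F(X_u)\mid X_u\in I_\kappa\}\le C_\kappa\,d\,v_u\;\mathbb E\{F(X_u)-G(W)\}^2.\tag{2.4}$$

*For every $d\ge2$ and every value $v_u\ge1$, the factor $dv_u$ is optimal up to constants, even with $F$ linear and $G$ additive.*

**Remark 2.** The tails must be excluded. Let $(T,Z)$ have the log-concave density proportional to $\exp\{-t^2/(1-|z|)\}$ on $|z|<1$, and put $X=(T,T+Z)$. Then $f_1(t)\asymp t^{-2}e^{-t^2}$ for large $t$, and $\mathbb P(|Z|>z\mid T=t)\le e^{-t^2z}$. Thus $\{X_1>s\}$ has probability of order $f_1(s)/s$, and it differs from $\{X_2>s\}$ by an event of probability $O(f_1(s)/s^2)$. The maximal correlation of this pair is therefore one.

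## 3 Oracle efficient estimator

The function $\phi$ depends on the unknown design and error density. We therefore learn a weight by balancing, in the spirit of Hirshberg and Wager (2021), and use it to correct a pilot fit.

Fix $0<a<b<1$ and an integer $p\ge2$. Let $\mathcal F$ be the set of tuples $m=(m_1,\dots,m_d)$ of functions on $[0,1]$ whose derivatives of orders $0,\dots,p-1$ are bounded by $M$ and are $M$-Lipschitz. Write $m(x)=\sum_jm_j(x_j)$.

Let $K\in C^p(\mathbb R)$ be supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,p-1$. Write $K_h=h^{-1}K(\cdot/h)$. Given an upper bound $v$ for $v_u$, put

$$h=n^{-1/(2p+1)},\qquad r_n=h^p+\sqrt{dv/n},\qquad R=\sqrt n\,r_n=h^{-1/2}+\sqrt{dv},$$

$$k(t)=K_h(t-b)-K_h(t-a),\qquad \ell(m)=\int k(t)m_u(t)\,dt.$$

Let $\psi(y)=\alpha-1\{y\le0\}$ and $\rho_\alpha(y)=y\psi(y)$.

Set $l_n=\lceil\log^2n\rceil$ and $n_1=\lfloor n/\log^3n\rfloor$. Sample 1 has the indices $l_n,2l_n,\dots,n_1l_n$. Sample 2 has the next $n_1$ multiples of $l_n$. Sample 3 has all indices $i\ge(2n_1+1)l_n$, so its size is $n-o(n)$. The three sample averages are denoted by $\mathbb P_1,\mathbb P_2,\mathbb P_3$.

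*Step 1.* Let $\tilde q$ minimize $\mathbb P_1\rho_\alpha(Y-m(X))$ over a smallest $n^{-2/5}$-net of $\mathcal F$ in the supremum norm. Put

$$\hat g=\tfrac12n^{1/8}\,1\{|Y-\tilde q(X)|\le n^{-1/8}\}.$$

*Step 2.* Put $B=Rn^{1/10}\log n$ and $\Lambda=R\sqrt n\log n$. Let $H(y)=\max_{|z|\le B}(zy-z^2/2)$ be Huber's function. Choose

$$\hat m\in\arg\max_{m\in\Lambda\mathcal F}\big\{\ell(m)-\mathbb P_2[\hat g\,H(m(X))]\big\},\qquad \hat\phi=H'(\hat m).\tag{3.1}$$

*Step 3.* The estimator is

$$\hat\theta=\ell(\tilde q)+\mathbb P_3\big[\hat\phi(X)\,\psi(Y-\tilde q(X))\big].\tag{3.2}$$

### 3.1 Asymptotic behavior

The dimension $d$, the bound $v$ and the law of the data may depend on $n$. The quantities $\alpha,a,b,p,K,M,L,\kappa$ are fixed.

**C1.** $q=(q_1,\dots,q_d)\in\mathcal F$.

**C2.** The conditional density $g(y|x)$ of $\mathcal E_i$ given $X_i=x$ is bounded by $L$ and is $L$-Lipschitz in $y$. Moreover, $g(x):=g(0|x)\ge1/L$.

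**C3.** $X_i$ has a log-concave density supported in $[0,1]^d$, with $v_u\le v$, $\mathbb P(X_u\le a)\ge\kappa$ and $\mathbb P(X_u\ge b)\ge\kappa$.

**C4.** The sequence $(X_i,Y_i)$ is strictly stationary and β-mixing, with $\beta(j)\le Le^{-j/L}$. Given $X_i$ and all earlier observations, $\mathcal E_i\le0$ with probability $\alpha$.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following hold along every sequence of models satisfying C1–C4 and $d\le n^{c_0}$.*

*(i) For all $y>0$,*
$$\limsup_n\mathbb P(|\hat\theta-\theta|>yr_n)\le C/y^2,$$
*where $C$ depends only on the fixed quantities.*

*(ii) Suppose also that $dv=o(n^{1/(2p+1)})$ and that $\sup_{|s-t|\le h}|\gamma(s)-\gamma(t)|\to0$ for $t=a,b$. Put $\phi_0(t)=K_h(t-b)/\gamma(b)-K_h(t-a)/\gamma(a)$. Then*

$$\hat\theta=\ell(q)+\frac1n\sum_{i=1}^n\phi_0(X_{i,u})\psi(\mathcal E_i)+o_{\mathbb P}\big((nh)^{-1/2}\big).\tag{3.3}$$

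*Moreover, $\sqrt{nh}\,\{\hat\theta-\ell(q)\}/\sigma_n\to N(0,1)$ in distribution, where*

$$\sigma_n^2=\alpha(1-\alpha)\int K^2\;\sum_{t\in\{a,b\}}\frac{f_u(t)}{\gamma(t)^2}.$$

**Remark 3.** The difference $\ell(q)-\theta=O(h^p)$ is the ordinary univariate smoothing bias. When $K$ is the equivalent kernel of a local polynomial fit, $\sigma_n^2$ is the oracle variance (3.7) of Cheng et al. (2009), summed over the two points. This is the sense in which $\hat\theta$ is oracle efficient.

**Proposition 3.2.** *Let $L$ be sufficiently large given $\alpha$, and let $\kappa$ be sufficiently small given $a,b$. There is $c>0$ such that, for all $n\ge1$, $d\ge2$ and $v\ge1$,*

$$\inf_{T}\ \sup_{\mathrm{C1-C4}}\ \mathbb P\big(|T-\theta|\ge c\min\{1,r_n\}\big)\ge\tfrac14.$$

*The infimum is over all estimators. The bound holds even for independent observations with normal errors and a known design law.*

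Since $|\theta|\le2M$, the two results combine as follows.

**Corollary 3.3.** *For $L,\kappa$ as in Proposition 3.2 and $d\le n^{c_0}$, the minimax rate in probability under C1–C4 is $\min\{1,r_n\}$. The oracle rate $n^{-p/(2p+1)}$ is uniformly attainable if and only if $dv=O(n^{1/(2p+1)})$.*

## 4 A least favorable design

We use some elementary facts about a log-concave density on $\mathbb R$ with variance one. It is at most one (Lovász and Vempala, 2007, Lemma 5.5). Hence $I_\kappa$ has length at least $1/2$ and lies at distance at least $\kappa/2$ from the complement of $I_{\kappa/2}$. By Chebyshev's inequality, $I_\kappa$ has length at most $C_\kappa$, and each tail outside it contains a point of density at least $c_\kappa$. By unimodality, the density is at least $c_\kappa$ throughout $I_\kappa$.

Let $Z_1,\dots,Z_{d-2}$ be independent, with density proportional to $e^{-z^2}$ on $[-1,1]$. Let $E$ be an independent standard exponential variable, and put $S=\sum_jZ_j^2+E$. The density of $(Z,S)$ is proportional to $e^{-s}$ on the convex set $\{s\ge|z|^2,\ \max_j|z_j|\le1\}$, so it is log-concave. Also, $\operatorname{Var}S\asymp d$.

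Condition on $S$ lying in its interquartile interval $[s_0,s_0+l]$. Here $l\asymp\sqrt d$ and $0\le s_0\le Cd$. The variable $S'=(S-s_0)/l$ then has a density on $[0,1]$ between two positive absolute constants. By symmetry, it is uncorrelated with every $Z_j$.

Take an independent uniform variable $Z_0$ on $[0,1]$. For $0<\sigma\le1$, define

$$X_u=(1-\sigma)Z_0+\sigma S',\qquad W=\Big(Z_0,\frac{1+Z_1}2,\dots,\frac{1+Z_{d-2}}2\Big).$$

This vector has a log-concave density on $[0,1]^d$. It satisfies $\mathbb P(X_u\le a)\ge ca^2$ and $\mathbb P(X_u\ge b)\ge c(1-b)^2$, and

$$v_u=1+\frac{(1-\sigma)^2}{12\sigma^2\operatorname{Var}S'}.$$

Choose $\sigma$ so that $v_u=v$. Then $\sigma^2\le C/v$, and the additive function

$$m^*(X)=X_u-(1-\sigma)Z_0-\frac\sigma l\Big(\sum_{j\ge1}Z_j^2-s_0\Big)=\frac{\sigma E}l$$

satisfies

$$m^*_u(t)=t,\qquad \mathbb E\,m^*(X)^2\le\frac C{dv}.\tag{4.1}$$

If the constant $\sigma s_0/l$ is spread equally over the $d-1$ other components, then $cm^*\in\mathcal F$ for some $c>0$ that depends only on $M$.

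When $v=1$, all covariates in this design are uncorrelated. Nevertheless, an additive function of $W$ predicts $X_u$ with error of order $d^{-1/2}$.

## 5 Concluding remarks

For log-concave designs, the worst-case cost of dependence is the product of the dimension and the linear variance inflation factor. The results of Section 2 and the lower bound hold in every dimension.

The restriction $d\le n^{c_0}$ enters only through the estimation of the pilot and the weight. The constant $c_0$ has not been optimized, and the quantile minimax rate for larger $d$ remains open. The estimator takes $p$, $M$ and $v$ as known, and its pilot is chosen for ease of proof rather than speed.

## Appendix: Proofs

Appendix A proves the results stated above. Appendix B contains three lemmas on moment maps, which are used only for Proposition 2.2.

## Appendix A

### Proof of Theorem 2.1

Convolve $f$ with the $N(0,\varepsilon I)$ density, multiply by $e^{-\varepsilon|x|^2}$ and normalize. The result has a regular potential. As $\varepsilon\to0$ it converges to $f$ in $L^1$, and its first two moments converge too. We may therefore assume that $f=e^{-V}$ with $V$ regular.

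After a rotation, $y$ is parallel to the first axis. Write $x=(t,w)$ and $X=(T,W)$, and put

$$J=\int\max_tf(t,w)\,dw,\qquad \sigma^2=\min_{A\text{ affine}}\mathbb E\{T-A(W)\}^2=\frac1{(\Sigma^{-1})_{11}}.$$

By unimodality in $t$, the left side of (2.1) is at most $2J|y|$. Since $|\Sigma^{-1/2}y|=|y|/\sigma$, it suffices to prove that $J\sigma\le80\sqrt d$.

Define

$$\chi_w(\delta)=\max_t\sqrt{f(t,w)f(t+\delta,w)},\qquad \chi(\delta)=\int\chi_w(\delta)\,dw.$$

The function $\chi_w(\delta)$ is jointly log-concave and even in $\delta$, so it is nonincreasing on $\delta\ge0$. By Prékopa's theorem, $\chi$ is log-concave, and $\chi(0)=J$.

For $\delta>0$, unimodality gives $\min\{f(t,w),f(t+\delta,w)\}\le f_w(w)/\delta$. The Cauchy–Schwarz inequality then yields $\chi(\delta)\le\sqrt{J/\delta}$. With $\lambda=J/e^2$ we have $\chi(1/\lambda)\le J/e$. Log-concavity therefore gives $\chi(j/\lambda)\le Je^{-j}$ for all integers $j\ge0$.

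Now put

$$V_\pm(w)=\min_t\{V(t,w)\mp\lambda t\},\qquad \bar V=\tfrac12(V_++V_-),\qquad D=\tfrac12(V_--V_+).$$

The functions $V_\pm$ are smooth, and their Hessians are Schur complements of $\nabla^2V$. Hence $V_\pm$ and $\bar V$ are regular, and $\bar V\pm D$ are convex. Moreover,

$$e^{-\bar V(w)}=\sup_{\delta\ge0}\chi_w(\delta)e^{\lambda\delta/2}\le\sum_{j\ge0}\chi_w(j/\lambda)\,e^{(j+1)/2}.$$

Consequently $Z:=\int e^{-\bar V}\le5J$. Proposition 2.2, in dimension $d-1$, provides an affine $A$ with $\int(D-A)^2e^{-\bar V}\le(d-1)Z$.

By the definition of $V_\pm$,

$$V(t,w)\ge\max\{V_+(w)+\lambda t,\ V_-(w)-\lambda t\}=\bar V(w)+|\lambda t-D(w)|.$$

It follows that

$$\lambda^2\sigma^2\le\iint(\lambda t-A)^2e^{-\bar V-|\lambda t-D|}\,dt\,dw=\frac2\lambda\int\{2+(D-A)^2\}e^{-\bar V}\,dw\le10e^2(d+1).$$

Thus $J\sigma\le e^3\sqrt{10(d+1)}\le80\sqrt d$ for $d\ge2$. □

### Proof of Proposition 2.2

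Translate $\nu$ to have mean zero, and use the notation of Appendix B. Since $-\nabla^2V\preceq\nabla^2D\preceq\nabla^2V$, we have $D\in L^2(\nu)$.

Take $\zeta\in C_c^\infty$, and put $P=\tau^{1/2}\nabla^2V\tau^{1/2}$ and $\bar U=\tau^{1/2}\nabla^2\zeta\,\tau^{1/2}$. We can write $\tau^{1/2}\nabla^2D\,\tau^{1/2}=P^{1/2}SP^{1/2}$ with $\|S\|_{\rm op}\le1$. By (B.2) and the Cauchy–Schwarz inequality,

$$\big|\mathbb E[D\,N(N-1)\zeta]\big|=\big|\mathbb E\operatorname{tr}(P^{1/2}SP^{1/2}\bar U)\big|\le(\mathbb E\operatorname{tr}P)^{1/2}\,\{\mathbb E\operatorname{tr}(P\bar U^2)\}^{1/2}.$$

Two integrations by parts give

$$\mathbb E\operatorname{tr}P=\mathbb E[\tilde\partial_iV_i]=\mathbb E[x_iV_i]=d.$$

They are valid because the functions involved are Lipschitz and the measures have Gaussian tails. By Lemma 2, the second factor is at most $\|N(N-1)\zeta\|_2$.

The projection of $D$ onto the closure of $N(N-1)C_c^\infty$ therefore has norm at most $\sqrt d$. By Lemma 3, $D$ minus this projection is affine. □

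### Proof of Theorem 2.3

Constants in this proof depend only on $\kappa$ and $L$. We use the univariate facts from the start of Section 4.

*Overlap of slices.* Put

$$O(t,s)=\int\min\{f(t,w),f(s,w)\}\,dw.$$

By Prékopa's theorem, $\Omega(t,y)=-\log O(t,t+y)$ is convex. It is nonnegative because $O(t,s)\le f_u(t)\le1$.

Let $\delta=1/(320\sqrt{dv_u})$. Theorem 2.1 gives $\int O(t,t\pm\delta)\,dt\ge3/4$, and the complement of $I_\kappa$ contributes at most $1/2$. Hence there are $t_\pm\in I_\kappa$ with $\Omega(t_\pm,\pm\delta)\le C$. Also, $\Omega(t,0)\le C$ on $I_{\kappa/2}$.

For a small constant $c'$, every $t\in I_\kappa$ can be written as $c't_\pm+(1-c')t'$ with $t'\in I_{\kappa/2}$. Convexity gives $\Omega(t,\pm c'\delta)\le C$, and then

$$\Omega(t,y)\le\Omega(t,0)+C|y|/\delta\qquad(t\in I_\kappa,\ |y|\le c'\delta).$$

In other words, $O(t,t+y)\ge f_u(t)e^{-C|y|/\delta}$.

For $t,s\in I_\kappa$ with $|t-s|\le c\eta\delta$, let $\pi_{ts}(w)$ be the probability density proportional to $g(t,w)\min\{f(t,w),f(s,w)\}$. If $c$ is small, its normalizing constant is at least $(1-\eta/2)\gamma(t)$. Hence

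$$\pi_{ts}(w)\le(1+\eta)\frac{g(t,w)f(t,w)}{\gamma(t)},\qquad \pi_{ts}(w)\le C\min\{f(t,w),f(s,w)\}.\tag{A.1}$$

*Construction.* Divide $I_\kappa$ into consecutive cells $A_1,\dots,A_r$ of a common length $\Delta\in[c\eta\delta/4,\,c\eta\delta/2]$. Let $k_i=\int_{A_1\cup\dots\cup A_i}k$, so that $k_0=k_r=0$. For $t\in A_i$, define

$$\xi(t,s)=\begin{cases}k(t)/\Delta,&s\in A_i,\\ k_i/\Delta^2,&s\in A_{i+1},\end{cases}$$

and let $\xi=0$ elsewhere. Define $\phi$ by

$$g(t,w)\phi(t,w)f(t,w)=\int\{\xi(t,s)\pi_{ts}(w)-\xi(s,t)\pi_{st}(w)\}\,ds.$$

By (A.1), the right side vanishes where $f$ does, and there we set $\phi=0$.

The integral of the right side over $t$ is zero, by antisymmetry. For $t\in A_i$, its integral over $w$ is

$$k(t)+\frac{k_i}\Delta-\frac{k_i-k_{i-1}}\Delta-\frac{k_{i-1}}\Delta=k(t).$$

These two identities prove (2.2).

*Bounds.* The term $\xi(t,s)\pi_{ts}$ with $s$ in the same cell as $t$ contributes $\varrho(t,w)k(t)/\gamma(t)$ to $\phi$, for a function $\varrho$ with $0\le\varrho\le1+\eta$ by (A.1). Since each $\pi_{ts}$ is a probability density, $\mathbb E[g\varrho\mid X_u]=\mathbb E[g\mid X_u]$ on $I_\kappa$. Therefore

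$$\mathbb E[g(\varrho-1)^2\mid X_u]\le\eta\,\mathbb E[g\mid X_u].$$

By the second bound in (A.1), all other terms contribute at most $C\|k\|_1/\Delta$ in absolute value. This proves (2.3). □

### Proof of Corollary 2.4

Rescale so that $\operatorname{Var}X_u=1$, and apply Theorem 2.3 with $g=1$ and $\eta=1$. For every bounded $k$ on $I_\kappa$ with integral zero,

$$\Big|\int kF\Big|\le C\sqrt{dv_u}\,\|k\|_2\,\|F(X_u)-G(W)\|_2.$$

By duality, this bounds the distance from $F$ to the constants in $L^2(I_\kappa,dt)$. Since $f_u\le1$ and $\mathbb P(X_u\in I_\kappa)\ge1/2$, (2.4) follows.

In the design of Section 4, $\operatorname{Var}(X_u\mid X_u\in I_\kappa)$ is bounded below. Hence (4.1) proves optimality. □

### Proof of Theorem 3.1

Write $x\preccurlyeq y$ if $x\le(d\log n)^{C_*}y$ for all large $n$, with an absolute exponent $C_*$. This relation is used finitely many times. We can therefore choose $c_0$ so that every such factor is $o(n^{1/40})$. The classical entropy bound for twice differentiable functions shows that $\mathcal F$ has an $\varepsilon$-net of log-cardinality at most $Cd(d/\varepsilon)^{1/2}$.

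At a cost of at most $2n_1\beta(l_n)=o(1)$ in total variation, we may take samples 1 and 2 to be i.i.d. and the three samples to be independent. Expectations below treat functions fitted on earlier samples as fixed.

By C3, $\operatorname{Var}X_u$ lies between positive constants, and $k$ is supported in $I_{\kappa/2}$ for large $n$. Apply Theorem 2.3, after rescaling, with $\eta=\min\{1,(dvh)^{1/3}\}\ge n^{-1/15}$. It gives $\phi$ with

$$\ell(m)=\mathbb E[g\phi m]\ \text{ for all bounded additive }m,\qquad \|\phi-k/\gamma\|_2\le C\sqrt\eta\,R,\qquad \|\phi\|_\infty=o(B).\tag{A.2}$$

In particular, $\|\phi\|_2\le CR$.

*Step 1: the pilot.* For $m\in\mathcal F$, put $Z_m=\rho_\alpha(Y-m)-\rho_\alpha(Y-q)$. Then $|Z_m|\le|m-q|\le2Md$, and C2 gives

$$c\,d^{-1}\|m-q\|_2^2\le\mathbb EZ_m\le L\|m-q\|_2^2.$$

By Bernstein's inequality and a union bound, with probability tending to one every $m$ in the net satisfies

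$$|\mathbb P_1Z_m-\mathbb EZ_m|\le\tfrac12\mathbb EZ_m+Cd^{5/2}n^{1/5}/n_1.$$

Compare $\tilde q$ with the net point nearest to $q$. On this event, $\Delta=\tilde q-q$ satisfies

$$\|\Delta\|_2\preccurlyeq n^{-2/5}.\tag{A.3}$$

We condition on such a first sample. The function $\bar g(x)=\mathbb E[\hat g\mid X=x]$ obeys

$$0\le\bar g\le L,\qquad |\bar g-g|\le L(n^{-1/8}+|\Delta|).\tag{A.4}$$

*Step 2: the value of (3.1).* Denote this value by $\hat V$, and put $\varepsilon=1/\log n$. For $m\in\Lambda\mathcal F$, the variable $Z=\hat gH(m)$ lies in $[0,U]$, where

$$U=n^{1/8}BMd\Lambda\preccurlyeq R^2n^{29/40}.$$

The lower-tail Chernoff bound gives $\mathbb P_2Z\ge(1-\varepsilon)\mathbb EZ-Uy/(\varepsilon n_1)$ with probability at least $1-e^{-y}$. Apply it over an $\varepsilon R$-net of $\Lambda\mathcal F$. A value $y\preccurlyeq n^{1/4}$ suffices for the union bound, and then $Uy/(\varepsilon n_1)\preccurlyeq R^2n^{-1/40}$.

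Convexity and the inequality $(H')^2\le2H$ give

$$H(y')\ge(1-\varepsilon)H(y)-\frac{(y-y')^2}{2\varepsilon}.$$

Use this to pass to the net and back, noting that $\mathbb P_2\hat g=O_{\mathbb P}(1)$. Uniformly in $m\in\Lambda\mathcal F$,

$$\mathbb P_2[\hat gH(m)]\ge(1-3\varepsilon)\,\mathbb E[\bar gH(m)]-o_{\mathbb P}(R^2).$$

On $\{|\Delta|\le\varepsilon\}$, (A.4) gives $(1-3\varepsilon)\bar g\ge\vartheta g$ with $\vartheta=1-C\varepsilon$. Since $|\phi|\le\vartheta B$, we also have $\phi m-\vartheta H(m)\le\phi^2/(2\vartheta)$. On the complement,

$$\mathbb E\big[g|\phi m|;\,|\Delta|>\varepsilon\big]\le LBMd\Lambda\,\|\Delta\|_2^2/\varepsilon^2\preccurlyeq R^2n^{-1/5}.$$

Together with (A.2), these bounds give $\hat V\le\frac12\mathbb E[g\phi^2]+o_{\mathbb P}(R^2)$.

The first-order condition for (3.1) says that $\hat m$ maximizes $\ell(m)-\mathbb P_2[\hat g\hat\phi m]$ over the symmetric convex set $\Lambda\mathcal F$. Since $H(\hat m)=\hat\phi\hat m-\hat\phi^2/2$, we obtain

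$$\tfrac12\mathbb P_2[\hat g\hat\phi^2]+\Lambda\sup_{m\in\mathcal F}\big|\ell(m)-\mathbb P_2[\hat g\hat\phi m]\big|=\hat V\le\tfrac12\mathbb E[g\phi^2]+o_{\mathbb P}(R^2).\tag{A.5}$$

*Step 3: passage to expectations.* The class $\{H'(m):m\in\Lambda\mathcal F\}$ is bounded by $B$. It has an $Rn^{-1/8}$-net of log-cardinality $\preccurlyeq n^{5/16}$. Also, $\mathbb E[\hat g^2\mid X]\le Ln^{1/8}$.

Fix $m\in\mathcal F$ with $\|m\|_2\preccurlyeq n^{-2/5}$. Symmetrization and the maximal inequality for finitely many Rademacher sums give the following bounds, with suprema over $\varphi$ in this class:

$$\mathbb E\sup_\varphi|(\mathbb P_2-\mathbb E)[\hat g\varphi^2]|\preccurlyeq BRn^{-1/8}+B^2n^{-9/32}\preccurlyeq R^2n^{-1/40},$$

$$\mathbb E\sup_\varphi|(\mathbb P_2-\mathbb E)[\hat g\varphi m]|\preccurlyeq(Rn^{-1/8}+Bn^{-9/32})\|m\|_2\preccurlyeq r_nn^{-1/40}.$$

Combine the first bound with (A.4), (A.5) and $B^2\|\Delta\|_2=o(R^2)$. This yields

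$$\mathbb E[g\hat\phi^2]\le\mathbb E[g\phi^2]+o_{\mathbb P}(R^2).\tag{A.6}$$

Next, (A.4) gives

$$\mathbb E|(\bar g-g)\hat\phi m|\le L\big(n^{-1/8}\|\hat\phi\|_2+B\|\Delta\|_2\big)\|m\|_2=o_{\mathbb P}(r_n).$$

Since $R^2/\Lambda=r_n/\log n$, the second bound and (A.5) now yield

$$\ell(m)-\mathbb E[g\hat\phi m]=o_{\mathbb P}(r_n).\tag{A.7}$$

*Step 4: the correction.* Put $Z=\hat\phi(X)\{\psi(\mathcal E-\Delta(X))-\psi(\mathcal E)\}$. By C2 and (A.3),

$$\mathbb EZ=-\mathbb E[g\hat\phi\Delta]+O(B\|\Delta\|_2^2),\qquad \mathbb EZ^2\le LB^2\|\Delta\|_2\preccurlyeq R^2n^{-1/5}.$$

The remainder $B\|\Delta\|_2^2$ is $o(r_n)$. Bound covariances at lags below $l_n$ by $\mathbb EZ^2$, and the others by $4B^2\beta(l_n)$. This gives $\operatorname{Var}(\mathbb P_3Z)=o(r_n^2)$. Applying (A.7) to $m=\Delta/2$, we conclude that

$$\hat\theta-\ell(q)=\mathbb P_3[\hat\phi(X)\psi(\mathcal E)]+o_{\mathbb P}(r_n).\tag{A.8}$$

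By C4, the summands are martingale differences. Given samples 1 and 2, the leading term therefore has variance at most $C\|\hat\phi\|_2^2/n$. Part (i) follows from (A.6), Chebyshev's inequality and $|\ell(q)-\theta|\le Ch^p$.

*Step 5: oracle efficiency.* Under the conditions of (ii), $\eta\to0$ and $R^2\sim1/h$. By (A.2) and the continuity condition, $\|\phi-\phi_0\|_2=o(R)$. Hence both $\mathbb E[g\phi^2]$ and $\ell(\phi_0)=\mathbb E[g\phi\phi_0]$ equal $\mathbb E[g\phi_0^2]+o(R^2)$.

For small $c$, the function $ch^{p+1}\phi_0(x_u)$ belongs to $\mathcal F$ and has $L^2$ norm $O(n^{-1/2})$. Thus (A.7) gives $\mathbb E[g\hat\phi\phi_0]=\ell(\phi_0)+o_{\mathbb P}(R^2)$. Expanding the square and using (A.6),

$$\mathbb E[g(\hat\phi-\phi_0)^2]=o_{\mathbb P}(R^2).$$

We may therefore replace $\hat\phi$ by $\phi_0$ in (A.8). The $o(n)$ indices outside sample 3 contribute $o_{\mathbb P}(r_n)$, which proves (3.3).

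Finally, $\log f_u$ is concave and uniformly bounded near $a$ and $b$, so $f_u$ is uniformly Lipschitz there. Hence $\alpha(1-\alpha)(h/n)\sum_i\phi_0(X_{i,u})^2$ has mean $\sigma_n^2+o(1)$. Its variance is $O(l_n/(nh))$, and $\sigma_n$ is bounded above and below. Since $|\phi_0|\le C/h=o(\sqrt{n/h})$, the martingale central limit theorem applies. □

### Proof of Proposition 3.2

Use independent observations from the design of Section 4. Let the errors be independent of the covariates and normal, with variance one and $\alpha$-quantile zero. The Kullback–Leibler divergence between the models $q=0$ and $q=m$ is $n\|m\|_2^2/2$.

First take $m=c\min\{1,\sqrt{dv/n}\}\,m^*$. By (4.1), the divergence is at most $Cc^2$. The contrast is $c(b-a)\min\{1,\sqrt{dv/n}\}$.

Next take $m(x)=ch^pK_0((x_u-b)/h)$, where $K_0$ is smooth, $K_0(0)=1$, and $K_0$ is supported in $(a-b,\,b-a)$. Since $f_u\le C$, the divergence is again at most $Cc^2$. The contrast is $ch^p$.

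For small $c$, both alternatives lie in $\mathcal F$, and both total variation distances are at most $1/2$ by Pinsker's inequality. Le Cam's two-point bound, applied to the alternative with the larger contrast, completes the proof. □

## Appendix B

### Lemmas for Proposition 2.2

Let $\nu=e^{-V}dx$ be a probability measure with mean zero, where $V$ is smooth and $c_1I\preceq\nabla^2V\preceq c_2I$. We use two results of Caffarelli.

* **Contraction (2000).** If the source potential has Hessian at most $\beta_1I$ and the target potential has Hessian at least $\beta_2I$, in the distributional sense, then the Brenier map is $\sqrt{\beta_1/\beta_2}$-Lipschitz.
* **Regularity (1990).** A strictly convex Alexandrov solution of $\det\nabla^2\Phi=F$, with $F$ positive and locally Hölder continuous, has locally Hölder continuous second derivatives.

The existence of moment maps is due to Cordero-Erausquin and Klartag (2015). The following argument also supplies the bounds we need.

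**Lemma 1.** *There is a smooth $\Phi$ with $c_2^{-1}I\preceq\nabla^2\Phi\preceq c_1^{-1}I$ such that $\nabla\Phi$ maps $e^{-\Phi}dz$ to $\nu$.*

*Proof.* Let $\mathcal C$ be the set of functions that satisfy these Hessian bounds in the distributional sense and have $\Phi(0)=0$ and $\nabla\Phi(0)=0$. It is convex, and it is compact under locally uniform convergence.

For $\Phi\in\mathcal C$, let $\nabla\Psi$ be the Brenier map from the normalized measure $e^{-\Phi}$ to $\nu$. Contraction, applied to this map and its inverse, shows that $\Psi$ satisfies the same Hessian bounds. Let $z_0$ minimize $\Psi$, and send $\Phi$ to $\Psi(\cdot+z_0)-\Psi(z_0)\in\mathcal C$. This map is continuous by the stability of Brenier maps. By the Schauder–Tychonoff theorem, it has a fixed point.

At a fixed point, the fact that $\nu$ is centered gives

$$\int\nabla\Phi(z-z_0)e^{-\Phi(z)}dz=0=\int\nabla\Phi(z)e^{-\Phi(z)}dz.$$

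Since $\langle\nabla\Phi(z)-\nabla\Phi(z-z_0),z_0\rangle\ge|z_0|^2/c_2$, we must have $z_0=0$. After adding a normalizing constant to $\Phi$,

$$\log\det\nabla^2\Phi=V(\nabla\Phi)-\Phi.$$

The right side is locally Lipschitz. The regularity theorem and Schauder estimates then give smoothness. □

We regard $z$ and $x=\nabla\Phi(z)$ as two coordinate systems on one probability space. Put $\tau=\nabla^2\Phi$, and sum over repeated indices. Write

$$\partial_i=\partial/\partial x_i,\qquad \tilde\partial_i=\partial/\partial z_i=\tau_{ij}\partial_j.$$

From now on, subscripts on scalar functions and the symbol $\nabla$ refer to $x$-derivatives. The adjoints in $L^2(\nu)$ are $\partial_i^*=V_i-\partial_i$ and $\tilde\partial_i^*=x_i-\tilde\partial_i$. They satisfy $[\partial_j,\partial_i^*]=V_{ij}$ and $[\tilde\partial_j,\tilde\partial_i^*]=\tau_{ij}$. Hence, for smooth vector fields $(A^i)$ and $(B^i)$, one of which has compact support,

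$$\begin{aligned}\mathbb E[(\tilde\partial_i^*A^i)(\tilde\partial_j^*B^j)]&=\mathbb E[\tau_{ij}A^iB^j+\tilde\partial_jA^i\,\tilde\partial_iB^j],\\ \mathbb E[(\partial_i^*A^i)(\partial_j^*B^j)]&=\mathbb E[V_{ij}A^iB^j+\partial_jA^i\,\partial_iB^j].\end{aligned}\tag{B.1}$$

Define the symmetric operator

$$N=\tilde\partial_i^*\partial_i=\partial_i^*\tilde\partial_i,\qquad\text{so that}\qquad NF=x_iF_i-\tau_{ij}F_{ij}.$$

Apply the first identity in (B.1) to two gradients. For smooth $F$ and $\zeta\in C_c^\infty$, it gives

$$\mathbb E[F\,N(N-1)\zeta]=\mathbb E\operatorname{tr}(\nabla^2F\,\tau\,\nabla^2\zeta\,\tau).\tag{B.2}$$

**Lemma 2.** *For $\zeta\in C_c^\infty$ and $U=\nabla^2\zeta$,*

$$Q:=\mathbb E\operatorname{tr}(\tau\nabla^2V\tau\,U\tau U)\le\mathbb E\{N(N-1)\zeta\}^2.$$

*Proof.* Put

$$\omega=(N-1)\zeta,\qquad G_{ij}=\tilde\partial_i\tilde\partial_j\omega,\qquad T_{ijl}=\tilde\partial_l\tau_{ij},\qquad Q_0=\mathbb E\operatorname{tr}\{(U\tau)^2\}.$$

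Apply the second identity in (B.1) with $A^i=B^i=\tilde\partial_i\omega$. Since $V$ is convex, it gives $\mathbb E\operatorname{tr}\{(\tau^{-1}G)^2\}\le\mathbb E(N\omega)^2$. Therefore

$$2\,\mathbb E\operatorname{tr}(GU)\le\mathbb E(N\omega)^2+Q_0.\tag{B.3}$$

We now compute $\mathbb E\operatorname{tr}(GU)$ and $Q$. In each case we first integrate by parts. The resulting integrands are invariant under the change $x\mapsto Sx$, $z\mapsto S^{-T}z$, for any constant invertible matrix $S$. At each point we may therefore evaluate them in coordinates with $\tau=I$ and $U=\operatorname{diag}(\lambda_i)$.

The commutation relation gives $\tilde\partial_j\omega=\tilde\partial_i^*\tilde\partial_j\zeta_i$. By (B.1),

$$\mathbb E\operatorname{tr}(GU)=\mathbb E[(\tilde\partial_i^*\tilde\partial_j\zeta_i)(\tilde\partial_l^*\zeta_{lj})]=Q_0+\mathbb E[\tilde\partial_l\tilde\partial_j\zeta_i\;\tilde\partial_i\zeta_{lj}].$$

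In the normalized coordinates, this reads

$$\mathbb E\operatorname{tr}(GU)=Q_0+\mathbb E\sum_{i,j,l}\big(\zeta_{ijl}^2+\lambda_iT_{ijl}\zeta_{ijl}\big).\tag{B.4}$$

Next differentiate $\log\det\tau=V(x)-\Phi$ twice in $z$, as in Klartag (2014). With $(\tau^{rs})=\tau^{-1}$,

$$(\tau\nabla^2V\tau)_{ij}=\tau_{ij}-N\tau_{ij}-\tau^{rr'}\tau^{ss'}T_{irs}T_{jr's'}.$$

Multiply by $(U\tau U)_{ij}$ and take expectations, using

$$\mathbb E[(N\tau_{ij})(U\tau U)_{ij}]=\mathbb E[\partial_l\tau_{ij}\;\tilde\partial_l(U\tau U)_{ij}].$$

In the normalized coordinates, $\partial_l\tau_{ij}=T_{ijl}$ and, without summation,

$$\tilde\partial_l(U\tau U)_{ij}=(\lambda_i+\lambda_j)\zeta_{ijl}+\lambda_i\lambda_jT_{ijl}.$$

Thus

$$Q=Q_0-\mathbb E\sum_{i,j,l}\big\{(\lambda_i+\lambda_j)T_{ijl}\zeta_{ijl}+(\lambda_i\lambda_j+\lambda_i^2)T_{ijl}^2\big\}.\tag{B.5}$$

Both $T_{ijl}$ and $\zeta_{ijl}$ are symmetric in their indices. Subtract (B.5) from twice (B.4), and symmetrize in $i$ and $j$:

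$$2\,\mathbb E\operatorname{tr}(GU)-Q=Q_0+2\,\mathbb E\sum_{i,j,l}\Big(\zeta_{ijl}+\frac{\lambda_i+\lambda_j}2T_{ijl}\Big)^2\ge Q_0.$$

Comparison with (B.3) proves the lemma. □

**Lemma 3.** *If $F\in L^2(\nu)$ is orthogonal to $N(N-1)C_c^\infty$, then $F$ is affine.*

*Proof.* By elliptic regularity, $F$ is smooth, and $G=NF$ satisfies $NG=G$. Write $\Gamma(F,G)=\tau_{ij}F_iG_j$ and $\Gamma(F)=\Gamma(F,F)$. For smooth $S$ and $\zeta\in C_c^\infty$,

$$N(\zeta S)=\zeta NS+SN\zeta-2\Gamma(\zeta,S),\qquad \mathbb E\,\Gamma(\zeta S)=\mathbb E[\zeta^2SNS+S^2\Gamma(\zeta)].\tag{B.6}$$

Let $\chi(x)=\chi_0(x/r)$ with $r\ge1$, where $\chi_0\in C_c^\infty$ takes values in $[0,1]$ and equals one on the unit ball. Since $\tau$ is bounded, $\Gamma(\chi)\le C/r^2$ and $|N\chi|\le C\,1\{|x|\ge r\}$.

The second identity in (B.6), with $\zeta=\chi^3$, gives $\mathbb E[\chi^6\Gamma(G)]\le C\|\chi^2G\|_2^2$. The first identity then gives $\|N(\chi^4G)\|_2\le C\|\chi^2G\|_2$. Hence

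$$\|\chi^2G\|_2^2=\mathbb E[F\,N(\chi^4G)]\le C\|F\|_2\,\|\chi^2G\|_2.$$

Letting $r\to\infty$ shows that $G\in L^2(\nu)$.

Now let $S$ be either $G$ or $F-G$. Then $S\in L^2(\nu)$ and $NS=\mu S$, with $\mu=1$ or $\mu=0$ respectively. By (B.6), $\mathbb E\,\Gamma(S)<\infty$ and $N(\chi S)\to\mu S$ in $L^2(\nu)$. Therefore (B.2) gives

$$\mathbb E\operatorname{tr}\{(\nabla^2(\chi S)\,\tau)^2\}=\|N(\chi S)\|_2^2-\mathbb E[\chi S\,N(\chi S)]\to(\mu^2-\mu)\|S\|_2^2=0.$$

Thus $\nabla^2S=0$. Both $G$ and $F-G$ are affine, and so is $F$. □

## References

Buja, A., Hastie, T. and Tibshirani, R. (1989), "Linear smoothers and additive models", *Annals of Statistics*, **17**, 453–510.

Caffarelli, L.A. (1990), "Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation", *Annals of Mathematics*, **131**, 135–150.

Caffarelli, L.A. (2000), "Monotonicity properties of optimal transportation and the FKG and related inequalities", *Communications in Mathematical Physics*, **214**, 547–563.

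Cheng, Y., De Gooijer, J.G. and Zerom, D. (2009), "Efficient estimation of an additive quantile regression model", MPRA Paper 14388.

Cordero-Erausquin, D. and Klartag, B. (2015), "Moment measures", *Journal of Functional Analysis*, **268**, 3834–3866.

Fathi, M. (2019), "Stein kernels and moment maps", *Annals of Probability*, **47**, 2172–2185.

Fradelizi, M., Madiman, M. and Wang, L. (2016), "Optimal concentration of information content for log-concave densities", in *High Dimensional Probability VII*, Birkhäuser.

Gebelein, H. (1941), "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung", *Zeitschrift für Angewandte Mathematik und Mechanik*, **21**, 364–379.

Giannopoulos, A., Koldobsky, A. and Zvavitch, A. (2023), "Inequalities for sections and projections of convex bodies", in *Harmonic Analysis and Convexity*, De Gruyter.

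Gregory, K., Mammen, E. and Wahl, M. (2016), "Statistical inference in sparse high-dimensional additive models", arXiv:1603.07632.

Guo, Z. and Zhang, C.-H. (2019), "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models", arXiv:1904.12897.

Hirshberg, D.A. and Wager, S. (2021), "Augmented minimax linear estimation", *Annals of Statistics*, **49**, 3206–3227.

Horowitz, J.L. and Lee, S. (2005), "Nonparametric estimation of an additive quantile regression model", *Journal of the American Statistical Association*, **100**, 1238–1249.

Kim, W., Linton, O.B. and Hengartner, N.W. (1999), "A computationally efficient oracle estimator for additive nonparametric regression with bootstrap confidence intervals", *Journal of Computational and Graphical Statistics*, **8**, 278–297.

Klartag, B. (2014), "Logarithmically-concave moment measures I", in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116, Springer.

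Lee, Y.K., Mammen, E. and Park, B.U. (2010), "Backfitting and smooth backfitting for additive quantile models", *Annals of Statistics*, **38**, 2857–2883.

Lovász, L. and Vempala, S. (2007), "The geometry of logconcave functions and sampling algorithms", *Random Structures & Algorithms*, **30**, 307–358.

OpenAI (2026), preprint on the logarithmic Brunn–Minkowski conjecture. Cited from memory and not verified; no proof here depends on it.

Wahl, M. (2014), "A theory of nonparametric regression in the presence of complex nuisance components", arXiv:1403.1088.
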